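# Learning from higher-order correlations against any Gaussian background: reductions, effective dimensions, and optimal lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The spiked cumulant model hides one non-Gaussian direction in $d$-dimensional white noise. Székely, Bardone, Gerace and Goldt gave evidence that detecting it efficiently takes $d^2$ samples, and asked for a theory that covers non-isotropic null hypotheses. How far can the covariance of the background lower this cost? We determine the polynomial-time sample complexity, up to a factor $d^{o(1)}$, for every spectrum with polynomial condition number and all but $o(d)$ choices of the non-Gaussian principal component. For a fourth-order spike it equals $\inf_{r\le1}\max\{N(r)^2,N(r)/r^2\}$, where $N(r)$ counts the eigenvalues within relative distance $r$ of the variance along the spike. The lower bound applies to all polynomial-time algorithms and assumes only that the white model is hard. It rests on an unconditional flattening theorem: a large block of population eigenvalues can be made exactly equal while changing the law of the data by $o(1)$ in total variation. For an oscillating latent distribution, the same theorem derives an essentially tight gap between $d$ and $d^2$ samples from worst-case lattice problems. The low-degree likelihood ratio misses the dependence on the spectrum and always predicts the white threshold.

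## 1 Introduction

Real inputs have strongly anisotropic covariances, yet most of what we know about the cost of learning from higher-order cumulants (HOCs) concerns white inputs. In the spiked cumulant model of Székely et al. [1], inputs are standard Gaussian except along one direction, the spike. A linear number of samples is the statistical threshold for detecting it, while the low-degree likelihood ratio (LDLR) indicates that efficient tests need a quadratic number. The authors use this threshold to benchmark neural networks, and they single out null hypotheses beyond the isotropic Gaussian as a challenge for future work.

On such a background the covariance can point towards the spike, even though it is the same under both hypotheses. Can a suitable spectrum close the statistical-to-computational gap? Does the hardness of the white model imply anything when all eigenvalues are distinct? And what is the right benchmark for a given spectrum?

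In this paper, we answer these questions by a reduction that embeds the white model in a model with a prescribed spectrum. Our **main contributions** are the following.

- We prove a *flattening theorem*. Around almost any eigenvalue of any spectrum, an exactly degenerate block of an explicit size can be created without any test noticing (Theorem 4).
- We deduce a lower bound against *all polynomial-time algorithms*, assuming hardness of the white model, and show that it is attained for each spectrum (Theorem 6). For fourth-order spikes, the possible sample exponents fill exactly the interval $[4/3,2]$.
- If the latent distribution may depend on $d$, worst-case lattice assumptions suffice. We obtain a problem that needs $O(d\log d)$ samples statistically and $d^{2\pm\varepsilon}$ samples in polynomial time (Theorem 7).
- We show that the LDLR cannot find these thresholds, since it predicts the white exponent for every spectrum (Theorem 8).

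### 1.1 Further related work

**Hardness of non-Gaussian component analysis.** The spiked cumulant model is an instance of non-Gaussian component analysis [2]. On a white background, hardness is supported by statistical query [3], low-degree [1, 4] and sum-of-squares [5] bounds. When the first non-Gaussian cumulant has even order $k$, a spectral method works with about $d^{k/2}$ samples [4]. These results describe the worst case over covariances. To our knowledge, no reduction was known that gives the threshold for a prescribed spectrum.

**Learning with anisotropic inputs.** Bardone and Goldt [6] and Ricci, Merger and Goldt [7] show that directions of large variance can speed up online SGD on non-Gaussian inputs. We ask what any efficient algorithm can achieve for a typical principal component.

**Reductions and tools.** Average-case reductions for spiked models go back to Berthet and Rigollet [8]; see also [9]. The lattice hardness we use is due to Bruna, Regev, Song and Tang [10]. Our flattening theorem combines the second moment calculation for spiked Wishart matrices [11, 12] with moment matching. The matching uses a device from the Prouhet–Tarry–Escott problem: changing the constant term of a polynomial preserves the low power sums of its roots. The upper bound combines relative perturbation theory, in the style of Jirak and Wahl [13], with tensor unfolding [14].

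**Limits of the low-degree method.** Buhai, Hsieh, Jain and Kothari [15] observed that low-degree polynomials cannot resolve fine spectral features, and this is also the mechanism behind Theorem 8. Further counterexamples appear in [16, 17, 18]. We therefore assume the hardness of one specific problem rather than a general low-degree conjecture.

## 2 The data models

**The white model.** Fix $\beta>0$ and let $\eta=\sqrt{\beta/(1+\beta)}$. Let $\nu$ be the law of $\eta g+\sqrt{1-\eta^2}\,z$, where $z\sim\mathcal N(0,1)$ is independent of a latent variable $g$.

**Assumption 1.** The law of $g$ is symmetric, has variance one, and satisfies $\mathbb E e^{g^2/2}<\infty$.

The tail condition excludes Gaussian $g$. Hence $\nu$ has a first non-zero cumulant $\kappa$ beyond the variance, of even order $k\ge4$. For Rademacher $g$ we have $k=4$.

In dimension $b$, the model of [1] draws a unit vector $u$ uniformly from $\{\pm b^{-1/2}\}^b$ and produces
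$$x^\mu=s^\mu u+(I-uu^\top)z^\mu,\qquad s^\mu\sim\nu,\quad z^\mu\sim\mathcal N(0,I_b),$$
independently for $\mu=1,\dots,n$. The null hypothesis is $\mathcal N(0,I_b)$.

**The coloured model.** We keep $u\cdot x$ independent of the projection of $x$ on $u^\perp$, but let that projection be an arbitrary centred Gaussian. Independence forces $u$ to be a principal component of the covariance.

Fix a constant $A\ge k$. A *spectrum* is a vector $c\in(0,\infty)^d$ with $\max_jc_j/\min_jc_j\le d^A$. For an index $i$ and $s\in\mathbb R^n$, let $\mathbb M(c,i,s)$ be the law of the $n\times d$ data matrix
$$X=Z\,\mathrm{diag}(c)^{1/2}V^\top .$$
Here $V$ is a Haar orthogonal matrix, column $i$ of $Z$ equals $s$, and the other entries of $Z$ are independent standard Gaussians.

The alternative $\mathbb P$ draws $s\sim\nu^{\otimes n}$, and the null $\mathbb Q$ draws $s\sim\mathcal N(0,I_n)$. Under both, the rows have covariance $\Sigma=V\mathrm{diag}(c)V^\top$ given $V$. The spike is $u=Ve_i$. Tests may know $c$ and $i$, but not $V$.

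## 3 How many samples does a given spectrum require?

A test *strongly distinguishes* $\mathbb P$ from $\mathbb Q$ if both of its error probabilities tend to zero. Our results depend on the spectrum through the counting function
$$N(r)=N_i(r)=\#\{j:\ |\log(c_j/c_i)|\le r\}.$$

**Definition 2.** The index $i$ is *regular* if $N(R)\le \frac Rr\,N(r)\log^3d$ for all $R\ge r\ge d^{-A}$.

**Lemma 3.** *In every spectrum, all but $O(d/\log d)$ indices are regular. A regular index satisfies*
$$N(r)\ge \frac{dr}{A\log^4d}\qquad(0<r\le1).\tag{1}$$

All proofs are given in the appendix.

### 3.1 Flattening the spectrum: total variation analysis

**Theorem 4 (Flattening).** *Fix $\varepsilon>0$ and let $d$ be large. Let $i$ be regular, and let the integers $1\le b\le n\le d^A$ satisfy*
$$N(r)\ge d^{\varepsilon}\min\{b,\,nr^2\}\qquad\text{for all }0<r\le1.\tag{2}$$
*Then one can compute in polynomial time a vector $c'\in(0,\infty)^d$, with $c'_i=c_i$ and at least $b$ entries equal to $c_i$, such that*
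$$d_{\rm TV}\big(\mathbb M(c,i,s),\,\mathbb M(c',i,s)\big)\le 1/d\qquad\text{for every }s\in\mathbb R^n.$$

The largest admissible $b$ acts as an effective dimension. For example, take $c_j=1+j/d$ and $d\le n\ll d^2$. Although all eigenvalues are distinct, the data are statistically compatible with an eigenvalue of multiplicity almost $d^2/n$.

The theorem gives a **reduction**. Start from a white data matrix $Y\in\mathbb R^{n\times b}$ with spike $u$. Multiply it by $\sqrt{c_i}$, append $d-b$ Gaussian columns with the remaining variances of $c'$, and apply a Haar rotation. Given $s=Yu$, the output has law $\mathbb M(c',i,s)$, so it is within $1/d$ of $\mathbb M(c,i,s)$. The map uses neither $u$ nor the law of $s$, and it therefore handles both hypotheses at once.

### 3.2 Computational distinguishability: reduction analysis

We start from the hardness of the white model, for which [1, 3, 4, 5] give evidence. Algorithms may be randomised. In the conjecture they may also use polynomial-size advice, which serves only to store $c$ and $i$.

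**Conjecture 5.** For every $\theta<k/2$, no polynomial-time algorithm strongly distinguishes the white model from its null with $n\le b^\theta$ samples, along any sequence of dimensions $b\to\infty$.

Define
$$n_*=\inf_{0<r\le1}\ \max\Big\{N(r)^{k/2},\ \frac{N(r)}{r^2}\Big\}.\tag{3}$$
The second term is the cost of confining the spike to a spectral window of radius $r$. The first is the cost of searching inside that window. The next theorem says that no efficient method does substantially better than this two-step strategy.

**Theorem 6 (Sample complexity for every spectrum).** *Under Assumption 1, consider any sequence of spectra and regular indices.*

1. *Assume Conjecture 5 and fix $\varepsilon>0$. If $n\le n_*d^{-\varepsilon}$, no polynomial-time algorithm strongly distinguishes $\mathbb P$ from $\mathbb Q$.*
2. *If $n\ge n_*\log^{k+3}d$, a polynomial-time algorithm does so, without knowing $c$ or $i$.*
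3. *We have $\big(d/(A\log^4d)\big)^{2k/(k+2)}\le n_*\le d^{k/2}$.*

For a constant spectrum, part 1 is Conjecture 5 with a uniformly random spike, so an assumption of this kind is unavoidable.

Because Theorem 4 holds for every $s$, it also transports cryptographic hardness. Fix $0<\varepsilon<1$, put $b=\lceil d^{\varepsilon/3}\rceil$ and $\lambda=\sqrt{8\pi b}$, and replace $\nu$ by the law with density proportional to
$$e^{-s^2/2}\sum_{l\in\mathbb Z}e^{-\pi l^2/4}\cos(l\lambda s).\tag{4}$$

**Theorem 7 (A gap from worst-case lattice problems).** *Take the law (4), $c_j=1+j/d$ and $i=\lceil d/2\rceil$. Strong distinguishability is possible with $O(d\log d)$ samples, and in polynomial time with $d^{2+\varepsilon}$ samples. A uniform polynomial-time algorithm achieving it with $d^{2-\varepsilon}$ samples would give polynomial-time quantum algorithms approximating GapSVP and SIVP within polynomial factors.*

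### 3.3 What polynomials predict: LDLR analysis

The norm of the degree-$D$ likelihood ratio is $\|L^{\le D}\|=\sup_f\mathbb E_{\mathbb P}f/(\mathbb E_{\mathbb Q}f^2)^{1/2}$, where $f$ ranges over non-zero polynomials in $X$ of degree at most $D$.

**Theorem 8 (LDLR for the coloured model).** *Under Assumption 1, let $D^2\log d\le d$. For every spectrum and all but $d/\log d$ indices,*
$$\|L^{\le D}\|^2\le\exp\Big(C_\nu\, n\,\big(D^2\log d/d\big)^{k/2}\Big).$$

Thus $\|L^{\le D}\|\to1$ when $n\asymp d^\theta$, $\theta<k/2$, and $D\le d^\delta$ with $\delta<1/2-\theta/k$. Yet Theorem 6 gives a polynomial-time test from $n_*\log^{k+3}d$ samples, which can be polynomially fewer. Our null is not a product measure, so this is consistent with the low-degree conjecture as stated in [1]. It shows that the conjecture does not extend to Gaussian nulls with an unknown eigenbasis.

### 3.4 Statistical-to-computational gaps in the coloured model

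**Proposition 9.** *Under Assumption 1, for any spectra and regular indices, strong distinguishability is possible if $n/d\to\infty$ and impossible if $n\le d^{1-\varepsilon}$ for a fixed $\varepsilon>0$.*

Take $k=4$ and $n\asymp d^\theta$. Under Conjecture 5, the hard phase always contains $1<\theta<4/3$. Hence **no spectrum closes the gap for a typical principal component**. The table evaluates (3) in several cases, all with regular indices.

| Spectrum | Order of $N(r)$, $r\le1$ | Order of $n_*$ for $k=4$ |
|---|---|---|
| Constant | $d$ | $d^2$ |
| $c_j=j^{-a}$, $a>0$, with $i\asymp d$ | $1+dr$ | $d^{4/3}$ |
| $c_j=1+j/d^{1+a}$, $0\le a\le\frac12$ | $\min\{d,1+d^{1+a}r\}$ | $d^{4(1+a)/3}$ |
| Evenly spaced levels in $[1,2]$ of multiplicity $d^a$, $0\le a<1$ | $d^a+dr$ | $d^{\max\{4/3,\,2a\}}$ |

The third row realises every exponent in $[4/3,2]$.

## 4 Consequences for neural networks and random features

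In the classification task of [1], adapted to our setting, one class follows the coloured model and the other is $\mathcal N(0,\Sigma)$ with the same $\Sigma$.

**Corollary 10.** *In the setting of Theorem 6, assume Conjecture 5 and fix $\varepsilon,\delta>0$. Given at most $n_*d^{-\varepsilon}$ samples per class, no polynomial-time learner outputs, with probability $1-o(1)$, an efficiently computable classifier of accuracy at least $1/2+\delta$.*

A fully connected network with an i.i.d. centred Gaussian first layer, trained by SGD, is rotation-equivariant [19]. The same holds for Gaussian random features. Their accuracy has the same law for every $V$, so the corollary applies to them even on a fixed data distribution. It allows any polynomial width, depth and number of epochs.

## 5 Concluding perspectives

The hardness of the white spiked cumulant model determines the cost of learning from HOCs on Gaussian backgrounds with arbitrary spectra. Eigenvalues that the data cannot resolve behave as if they were equal, and the white problem reappears inside the resulting block. Formula (3) then replaces $d^2$ as the benchmark. It remains open whether neural networks trained by gradient descent attain it, and what the threshold is for spikes spread over many principal components.

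# Appendix

## A Mathematical details

### A.1 Notation and standard tools

Constants may depend on $A$, $\varepsilon$ and the fixed law in Assumption 1. Matrix norms are operator norms unless marked otherwise, and $\iota=\sqrt{-1}$. We use two concentration results.

*Covariance estimation* [20, Theorem 9.2.4]. Suppose every linear form of a centred vector $y$ has sub-Gaussian norm at most a constant times its standard deviation. If $\Gamma=\mathbb Eyy^\top$ and $\hat\Gamma$ is its empirical version from $m$ samples, then
$$\mathbb E\|\hat\Gamma-\Gamma\|\le C\Big(\sqrt{\|\Gamma\|\operatorname{tr}\Gamma/m}+\operatorname{tr}\Gamma/m\Big).\tag{5}$$
This covers all linear images of our inputs, conditionally on $V$.

*Matrix Bernstein* [21, Theorem 1.6]. Let $Y_\mu$ be independent centred $a\times a$ complex matrices with $\|Y_\mu\|\le R$. If $\|\sum\mathbb EY_\mu Y_\mu^*\|$ and $\|\sum\mathbb EY_\mu^*Y_\mu\|$ are at most $\sigma^2$, then
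$$\Pr\Big(\big\|\textstyle\sum Y_\mu\big\|\ge t\Big)\le2a\exp\big(-t^2/(2\sigma^2+2Rt/3)\big).$$

### A.2 Proof of Lemma 3

Fix $r\le R$ and cut the real line into half-open cells of length $r$. The count $N_i(r)$ is at least the number of points $\log c_j$ in the cell of $\log c_i$. So the numbers $1/N_i(r)$ sum to at most one over each cell, and
$$\sum_i\frac{N_i(R)}{N_i(r)}=\sum_j\ \sum_{i:\,|\log(c_i/c_j)|\le R}\frac1{N_i(r)}\le d\Big(\frac{2R}r+2\Big)\le\frac{4dR}{r}.$$
Therefore at most $16d/\log^3d$ indices violate $N_i(R)\le\frac14\frac Rr N_i(r)\log^3d$.

Discard these indices for each of the $O(\log^2d)$ pairs of powers of two in $[d^{-A}/2,\,2A\log d]$. For the remaining indices, rounding $r$ down and $R$ up gives regularity for $R\le A\log d$. Larger $R$ are covered because $N_i(A\log d)=d$.

Taking $R=A\log d$ gives (1) for $r\ge d^{-A}$. For smaller $r$, use $N(r)\ge1$. ∎

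### A.3 Proof of Theorem 4

#### A.3.1 Proof sketch

Moving $b$ eigenvalues directly to $c_i$ would change the low moments of the spectrum by a detectable amount. We instead change $J$ eigenvalues at a time, where $J$ is a large constant. One of them lands exactly on $c_i$, and the others adjust so that the first $J-1$ power sums are preserved.

The eigenvalues already at $c_i$ supply isotropic noise that hides this step. Later steps must use more distant eigenvalues, but by then the flat block is larger and hides larger changes. Condition (2) ensures that the block grows fast enough.

#### A.3.2 Detailed proof

Say that $t,t'\in\mathbb R^J$ *match* if their elementary symmetric polynomials of degrees $1,\dots,J-1$ agree.

**Lemma 11.** *Let $t\in\mathbb R^J$ satisfy $t_1\ne0$ and $|t_{l+1}|\ge8|t_l|$ for all $l<J$. Then $t$ matches some $t'\in\mathbb R^J$ with $t'_1=0$ and $\|t'\|_\infty\le3|t_J|$.*

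*Proof.* Let $p(x)=\prod_l(1-x/t_l)$. On the circle $|x|=3|t_l|$, factor $l$ has modulus at least 2 and the earlier factors have modulus at least 1. Hence
$$|p(x)|\ge2\prod_{a\ge1}(1-3\cdot8^{-a})\ge2(1-3/7)>1.$$
By Rouché's theorem, $p-1$ has exactly $l$ zeros inside this circle. Its $J$ zeros therefore have distinct moduli. They are real, since non-real zeros come in conjugate pairs, and one of them is $0$. Let $t'$ list them. The polynomials $p$ and $p-1$ differ only in the constant term, so $t$ and $t'$ match. ∎

For $t\in(-1,1)^J$ and $q\ge J$, let $W_t$ be the law of $n$ samples from $\mathcal N(0,I_q+V\mathrm{diag}(t,0,\dots,0)V^\top)$, with one Haar matrix $V$ shared by all samples.

**Lemma 12.** *Let $t,t'$ match and have entries of modulus at most $\delta<1$. If $J\le q\le2J^2n$, then*
$$d_{\rm TV}(W_t,W_{t'})\le2\tau^{J/2},\qquad\text{where }\tau=4J^2n\delta^2/q.$$

*Proof.* We may assume $0<\tau<1$. Let $L_t$ be the density of $W_t$ with respect to i.i.d. standard Gaussians. For symmetric $S,T$ of norm less than one, the likelihood ratios of $\mathcal N(0,I+S)$ and $\mathcal N(0,I+T)$ against $\mathcal N(0,I)$ have inner product $\det(I-ST)^{-1/2}$.

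Let $U$ be the upper left $J\times J$ block of a Haar $q\times q$ matrix. For $a,a'\in\{t,t'\}$ it follows that $\langle L_a,L_{a'}\rangle=F_{a,a'}(1)$, where
$$F_{a,a'}(z)=\mathbb E\exp\Big(\frac n2\sum_{l\ge1}\frac{z^l}{l}\operatorname{tr}M^l\Big),\qquad M=\mathrm{diag}(a)\,U\,\mathrm{diag}(a')\,U^\top .$$

We first bound $F_{a,a'}$ on the disc $|z|\le1/\tau$. The matrix $M$ has operator norm at most $\delta^2$ and nuclear norm at most $\delta^2\|U\|_F^2$, so $|\operatorname{tr}M^l|\le\delta^{2l}\|U\|_F^2$. On the disc, $|z|\delta^2\le q/(4J^2n)\le1/2$. Thus $F_{a,a'}$ is analytic there, and
$$|F_{a,a'}(z)|\le\mathbb E\exp\Big(\frac{q\|U\|_F^2}{4J^2}\Big)\le\mathbb E\,e^{qU_{11}^2/4}\le\sqrt2 .$$
The second step is Jensen's inequality over the $J^2$ entries of $U$. The third holds because the even moments of $\sqrt q\,U_{11}$ are at most those of a standard Gaussian.

The coefficient of $z^l$ in $F_{a,a'}$ is a homogeneous polynomial of degree $l$ in $a$. It is symmetric, because permuting the rows of $U$ preserves its law. For $l<J$ it therefore takes the same value at $a=t$ and $a=t'$. So
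$$G=(F_{t,t}-F_{t',t})+(F_{t',t'}-F_{t,t'})$$
vanishes to order at least $J$ at zero, and $|G|\le4\sqrt2$ on the disc. Schwarz's lemma gives $\|L_t-L_{t'}\|_2^2=G(1)\le4\sqrt2\,\tau^J$. Finally, $d_{\rm TV}\le\frac12\|L_t-L_{t'}\|_2$. ∎

*Proof of Theorem 4.* Rescale and relabel so that $i=1$, $c_1=1$, and $\rho_j=|\log c_j|$ is non-decreasing in $j$. Put
$$J=\lceil12/\varepsilon\rceil,\qquad K=\lceil64\log^3d\rceil,\qquad m_0=N(2d^{-A}).$$

*Step 1: two facts about the spectrum.* For an integer $j\le d^\varepsilon b$, apply (2) with $r^2=j/(d^\varepsilon n)\le1$. This gives $N(r)\ge j$, so $j\le d$ and
$$\rho_j^2\le\frac{j}{d^\varepsilon n}\le1.\tag{6}$$
For $j>m_0$ we have $\rho_j/2>d^{-A}$ and $N(\rho_j/2)<j$. Regularity gives $N(32\rho_j)<Kj$, so
$$\rho_{Kj}>32\rho_j\qquad\text{whenever }Kj\le d.\tag{7}$$

*Step 2: the initial block.* Replace $c_2,\dots,c_{m_0}$ by 1. For $|\log c|\le1$, the Kullback–Leibler divergence of $\mathcal N(0,c)$ from $\mathcal N(0,1)$ is at most $\frac12\log^2c$. By Pinsker's inequality, this step costs at most $\sqrt{nd}\,d^{-A}\le d^{-3/2}$ in total variation.

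*Step 3: growing the block.* For $m=m_0,\dots,b-1$, let
$$G_m=\{(Km+1)K^l:\ 0\le l<J\}.$$
These sets are disjoint, since $K$ does not divide $Km+1$. Their elements exceed $m_0$ and are at most $2K^Jm$, which is at most $d^\varepsilon b$ for large $d$.

Process the sets in increasing order of $m$. At step $m$, let $t=(c_j-1)_{j\in G_m}$. When $\rho_j\le1$ we have $\rho_j/2\le|c_j-1|\le2\rho_j$, so (6) and (7) show that $t$ satisfies the hypothesis of Lemma 11. Replace the variances $1+t$ by $1+t'$. By (6), the entries of $t$ and $t'$ are bounded in modulus by a number $\delta$ with
$$\delta^2\le\frac{72K^Jm}{d^\varepsilon n}=o(1).$$
In particular the new variances are positive. Each step creates a new variance equal to 1, so we end with at least $b$ of them. This defines $c'$.

*Step 4: the cost of one step.* Before step $m$ there are $m-1$ Gaussian columns of variance one outside $G_m$. Together with the columns in $G_m$, they form a block of $q=m-1+J$ columns, where $m\le q\le2J^2n$.

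Rotating this block by an independent Haar $q\times q$ matrix does not change the law of $X$, because the final rotation $V$ absorbs it. The rotated block has law $W_t$ before the step and $W_{t'}$ after it. The other columns, including $s$, are unchanged and independent of the block. By data processing and Lemma 12, the step costs at most $2\tau^{J/2}$, where
$$\tau\le288J^2K^Jd^{-\varepsilon}\le d^{-\varepsilon/2}$$
for large $d$. Each step thus costs at most $2d^{-3}$. There are at most $d$ steps, and $d^{-3/2}+2d^{-2}\le1/d$. ∎

### A.4 Proof of Theorem 6

#### A.4.1 Range of the threshold

Taking $r=1$ in (3) gives $n_*\le d^{k/2}$. By (1), $N(r)/r^2\ge\Delta^2/N(r)$ with $\Delta=d/(A\log^4d)$. Part 3 follows because $\max\{N^{k/2},\Delta^2/N\}\ge\Delta^{2k/(k+2)}$ for all $N>0$. In particular, $n_*\ge d^{4/3-o(1)}$.

#### A.4.2 Lower bound

We may assume $\varepsilon\le1/2$. Since a test can ignore samples, we may also assume $n=\lfloor n_*d^{-\varepsilon}\rfloor$. Put $b=\lfloor n_*^{2/k}d^{-\varepsilon/k}\rfloor$. By part 3, for large $d$ we have $d^{1/k}\le b\le d$ and $b\le n\le d^A$. Moreover,
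$$n\le(1+o(1))\,b^{k/2}d^{-\varepsilon/2}\le b^{k/2-\varepsilon/3}.$$
The definition of $n_*$ gives, for every $0<r\le1$,
$$N(r)\ge\min\{n_*^{2/k},\,n_*r^2\}\ge d^{\varepsilon/k}\min\{b,\,nr^2\}.$$
So Theorem 4 applies with exponent $\varepsilon/k$.

Suppose a polynomial-time test strongly distinguishes $\mathbb P$ from $\mathbb Q$. Composing it with the reduction of Section 3.1 increases each error probability by at most $1/d$. The result is a test for the white model that runs in time polynomial in $b$ and uses at most $b^{k/2-\varepsilon/3}$ samples. This contradicts Conjecture 5. ∎

#### A.4.3 Upper bound

Rescale so that $c_i=1$; the test below is scale-invariant. Let $\hat\Sigma$ be the empirical second moment matrix of $m$ samples, with eigenpairs $(\hat c_j,\hat u_j)$. List both spectra in increasing order.

**Lemma 13.** *Let $i$ be regular and $d^{-A}\le r\le1$. Let the $s^\mu$ be i.i.d. and centred, with variance one and sub-Gaussian norm $O(1)$. Suppose $\chi=N(r)\log^4d/(mr^2)\le1$, and put $\mathcal I=\{j:|\hat c_j-1|\le r/4\}$. There is a random variable $\xi\ge0$ with $\mathbb E\xi=O(\sqrt\chi)$ such that, whenever $\xi\le1/3$,*
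$$\mathcal I\subseteq\{j:|\log c_j|\le r\},\qquad\sum_{j\notin\mathcal I}(\hat u_j\cdot u)^2\le8\xi .$$

*Proof.* Let $\varrho=r/4$ and $H=|\Sigma-I|+\varrho I$. Put $E=H^{-1/2}(\hat\Sigma-\Sigma)H^{-1/2}$ and $\xi=\|E\|$.

The covariance of $H^{-1/2}x$ has eigenvalues $c_j/(|c_j-1|+\varrho)$. Each is at most $1/\varrho$, and also at most $1+1/|\log c_j|$. Grouping the distant eigenvalues into $O(\log d)$ dyadic shells bounds the trace by
$$\frac{N(r)}{\varrho}+d+\sum_l\frac{N(2^{l+1}r)}{2^lr}=O\Big(\frac{N(r)\log^4d}{r}\Big),$$
using regularity and (1). Now (5) gives $\mathbb E\xi=O(\sqrt\chi)$.

Suppose $\xi\le1/3$. We have $\Sigma-\xi H\preceq\hat\Sigma\preceq\Sigma+\xi H$, and both maps $c\mapsto c\pm\xi(|c-1|+\varrho)$ are increasing. Weyl monotonicity gives $|\hat c_j-c_j|\le\xi(|c_j-1|+\varrho)$. For $j\in\mathcal I$ this implies $|c_j-1|\le r/2$, and hence $|\log c_j|\le r$.

For the second claim, put $z=1+\iota\varrho$ and $B=H^{1/2}(\Sigma-z)^{-1}H^{1/2}$. Then $\|B\|\le\sqrt2$ and $u^\top Bu=\iota$. A Neumann series shows that
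$$H^{1/2}(\hat\Sigma-z)^{-1}H^{1/2}=(B^{-1}+E)^{-1}$$
is within $2\xi/(1-\sqrt2\xi)\le4\xi$ of $B$. Evaluate this quadratic form at $u$, use $Hu=\varrho u$, and take imaginary parts:
$$\sum_j(\hat u_j\cdot u)^2\frac{\varrho^2}{(\hat c_j-1)^2+\varrho^2}\ge1-4\xi .$$
The fractions are at most 1, and at most $1/2$ outside $\mathcal I$. The claim follows. ∎

Let $p=k/2$. Given three independent copies of a vector $y$, set
$$\zeta=y+\iota\,(y'+y'')/\sqrt2,\qquad\Phi=\zeta^{\otimes p}.$$
The imaginary part cancels the unknown covariance, as in the classical formula $\mathbb E(x+\iota z)^k$ for Hermite polynomials. Let $\hat M$ be the average of $m$ independent copies of $\Phi\Phi^\top$.

**Lemma 14.** *Let $y=sv+z\in\mathbb R^a$ with $a\le d$, where $z$ is a centred Gaussian vector independent of $s$ and $\operatorname{Cov}(y)\preceq2I$. Let $s$ have law $\nu$ or $\mathcal N(0,1)$, with $k$th cumulant $\kappa_s$. If $a^p\log^{k+2}d\le m\le d^k$, then for each fixed $t>0$, with probability $1-d^{-\omega(1)}$,*
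$$\big\|\hat M-\big(1+2(-\tfrac12)^p\big)\,\kappa_s\,v^{\otimes p}(v^{\otimes p})^\top\big\|\le t.$$

*Proof.* The order-$j$ cumulant tensor of $\zeta$ is $1+2(\iota/\sqrt2)^j$ times that of $y$. It vanishes for every $j<k$, including $j=2$. The moment–cumulant formula therefore shows that $\mathbb E\Phi\Phi^\top$ is the matrix in the statement.

The same formula writes $\mathbb E\Phi\Phi^*$ as $p!$ pairing terms, each of norm at most $\|\mathbb E\zeta\zeta^*\|^p\le4^p$, plus one term of norm at most $2|\kappa_s|\|v\|^k$. Since $\|v\|^2\le2$, we get $\|\mathbb E\Phi\Phi^*\|=O(1)$.

The coordinates of $\zeta$ have sub-Gaussian norm $O(1)$, so $\|\Phi\|^2\le R:=a^p\log^kd$ except with probability $d^{-\omega(1)}$. Truncate each summand to this event. The sum changes with probability $d^{-\omega(1)}$, and by Cauchy–Schwarz its mean changes by $d^{-\omega(1)}$. The centred truncated summands have norm at most $2R$ and total variance parameter $O(mR)$. Matrix Bernstein finishes the proof, because $m/R\ge\log^2d$. ∎

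*The test.* Discard samples so that $n\le d^k$, and put $m=\lfloor n/4\rfloor$.

1. Compute $\hat\Sigma$ from $m$ samples.
2. For each set $\mathcal I$ of consecutive indices with $|\mathcal I|^p\log^{k+2}d\le m$, map $3m$ further samples to $y=(\hat u_j\cdot x/\sqrt{\hat c_j})_{j\in\mathcal I}$ and compute $\hat M$.
3. Reject the null if $\|\hat M\|\ge2^{-k}|\kappa|$ for some $\mathcal I$.

*Analysis.* Since $m/d\to\infty$, inequality (5) applied to $\Sigma^{-1/2}x$ gives $\hat\Sigma\succeq\Sigma/2$ with probability $1-o(1)$. Condition on $V$ and on a first batch with this property. Then $\operatorname{Cov}(y)\preceq2I$ in each of the at most $d^2$ windows. By a union bound, Lemma 14 holds in all of them with $t=2^{-k-1}|\kappa|$. Under $\mathbb Q$ we have $\kappa_s=0$, so the test accepts.

Under $\mathbb P$, choose $r$ for which the maximum in (3) is at most $2n_*$. Then $r\ge(2n_*)^{-1/2}\ge d^{-A}$ and $\chi\to0$. With probability $1-o(1)$, the window of Lemma 13 has at most $N(r)$ elements, so the test examines it. Its signal vector $v=(\hat u_j\cdot u/\sqrt{\hat c_j})_{j\in\mathcal I}$ satisfies $\|v\|^2\ge\frac45(1-o(1))\ge\frac12$. As $1+2(-\frac12)^p\ge\frac34$, the mean of $\hat M$ has norm at least $\frac34 2^{-p}|\kappa|\ge3\cdot2^{-k}|\kappa|$. So the test rejects. ∎

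### A.5 Proof of Theorem 7

**Lower bound.** The homogeneous continuous LWE distribution on $\mathbb R^b$, with unit direction $w$, has density proportional to
$$e^{-\pi\|y\|^2}\sum_{l\in\mathbb Z}e^{-\pi(l-\gamma\, w\cdot y)^2/\sigma^2}.$$
Bruna et al. [10] prove the following for $\gamma\ge2\sqrt b$, $\sigma\in(0,1)$ and polynomially bounded $\gamma/\sigma$. A polynomial-time algorithm that distinguishes this distribution, with uniformly random $w$, from the Gaussian density $e^{-\pi\|y\|^2}$ yields polynomial-time quantum algorithms for GapSVP and SIVP within polynomial factors.

Take $\gamma=2\sqrt b$ and $\sigma=1/2$. By Poisson summation, $\sqrt{2\pi}\,y$ is a white input whose projection on $w$ has the law (4). For $n=\lfloor d^{2-\varepsilon}\rfloor$ we have
$$\min\{b,nr^2\}\le\sqrt{bn}\,r\le2d^{1-\varepsilon/3}r.$$
All indices of the evenly spaced spectrum are regular, so (1) gives (2) with exponent $\varepsilon/4$. The reduction of Section 3.1 applies and needs no advice. As $d$ varies, $b$ takes all large integer values, and $d$ is polynomial in $b$. This proves the lower bound.

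**Upper bounds.** The law (4) is symmetric, and its density is at most a constant times the Gaussian density. Integrating term by term shows that its variance is $1+O(e^{-b})$ and that $\mathbb E\cos(\lambda s)=e^{-\pi/4}+o(1)$.

For a unit vector $w$, let $S(w)$ be the sample average of $\cos(\lambda\,w\cdot x/\sqrt{c_i})$. Given $V$, its mean is at most $e^{-\lambda^2/4}$ under $\mathbb Q$. Under $\mathbb P$ its mean is at least
$$e^{-\pi/4}-o(1)-O\big(\lambda\min_\pm\|w\pm u\|\big).$$
We reject the null when $S(w)>1/4$.

Trying every $w$ in a $1/d$-net of the sphere, of size at most $(3d)^d$, succeeds with $O(d\log d)$ samples by Hoeffding's inequality.

With $d^{2+\varepsilon}$ samples, compute $w=\hat u_i$ from one half and $S(w)$ from the other. The exponentially small change in the $i$th variance leaves $i$ regular, with $N(r)=1$ at $r=1/(5d)$. Lemma 13 applies with $\chi=O(d^{-\varepsilon}\log^4d)$. With probability $1-o(1)$ it gives $\mathcal I=\{i\}$ and
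$$\min_\pm\|\hat u_i\pm u\|^2\le d^{-2\varepsilon/5}=o(\lambda^{-2}).$$
So this polynomial-time test succeeds. ∎

### A.6 Proof of Theorem 8

Let $h_j$ be the orthonormal Hermite polynomials and $a_j=\mathbb E_\nu h_j=\eta^j\,\mathbb Eh_j(g)$. Then $a_j=0$ for odd $j$ and for $0<j<k$. Cramér's inequality $|h_j(x)|\le Ce^{x^2/4}$ gives $\sum_ja_j^2<\infty$. Hence
$$\psi(x):=\sum_ja_j^2x^j\le1+C_\nu x^k\qquad(0\le x\le1).$$
For $\alpha\in\mathbb N^n$, write $a_\alpha=\prod_\mu a_{\alpha_\mu}$ and $H_\alpha(s)=\prod_\mu h_{\alpha_\mu}(s^\mu)$. Let $B_m=\sum_{|\alpha|=m}a_\alpha^2$, which is the coefficient of $x^m$ in $\psi(x)^n$.

**Invariance.** Averaging $f$ over rotations preserves $\mathbb E_{\mathbb P}f$ and does not increase $\mathbb E_{\mathbb Q}f^2$. By the first fundamental theorem for the orthogonal group, we may therefore take $f$ to be a polynomial of degree at most $D/2$ in the inner products
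$$x^\mu\cdot x^{\mu'}=\sum_jc_jZ_{\mu j}Z_{\mu'j}.$$
From now on, we regard $f$ as a function of $Z$, and $\mathbb E$ refers to standard Gaussian $Z$.

**Hermite expansion.** For a unit vector $w$, put $\Lambda_m(w)=\sum_{|\alpha|=m}a_\alpha H_\alpha(Zw)$. Then
$$\mathbb E_{\mathbb P}f=\sum_{m\le D}\mathbb E[f\Lambda_m(e_i)],\qquad\mathbb E[\Lambda_m(w)\Lambda_{m'}(w')]=\delta_{mm'}B_m(w\cdot w')^m.$$
When $B_m>0$, the map $w^{\otimes m}\mapsto\Lambda_m(w)/\sqrt{B_m}$ thus extends to an isometry on symmetric tensors, and different $m$ have orthogonal images. By Bessel's inequality there are symmetric tensors $T_m$ with
$$\mathbb E[f\Lambda_m(w)]=\sqrt{B_m}\,\langle T_m,w^{\otimes m}\rangle,\qquad\sum_m\|T_m\|_F^2\le\mathbb Ef^2.$$
Only even $m=2l$ contribute.

**Structure of the tensors.** By Gaussian integration by parts, $\mathbb E[fH_\alpha(Zw)]$ is a multiple of the mean of a derivative of $f$, taken $\alpha_\mu$ times in direction $w$ in row $\mu$. Wick's formula expresses this mean as a polynomial in the sums $\sum_jc_j^e$ and $\sum_jc_j^ew_j^2$ with $1\le e\le D/2$.

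Let $\Pi$ be the orthogonal projection onto the span of the vectors $(c_j^e)_{j\le d}$, $1\le e\le D/2$. It follows that
$$\langle T_{2l},w^{\otimes2l}\rangle=\phi(w_1^2,\dots,w_d^2),$$
where $\phi(t)=\sum_{|\gamma|=l}\phi_\gamma t^\gamma$ satisfies $\phi(t)=\phi(\Pi t)$.

The symmetric tensor $S$ representing $\phi$ has $\|S\|_F^2=\sum\phi_\gamma^2\,\gamma!/l!$, while $\|T_{2l}\|_F^2=\sum\phi_\gamma^2\,(2\gamma)!/(2l)!$. Since $(2\gamma)!\ge2^l\gamma!$, we get $\|S\|_F^2\le(2l-1)!!\,\|T_{2l}\|_F^2\le D^l\|T_{2l}\|_F^2$. Therefore
$$|\langle T_{2l},e_i^{\otimes2l}\rangle|=|\phi(\Pi e_i)|\le(D\,\Pi_{ii})^{l/2}\,\|T_{2l}\|_F.$$

**Conclusion.** Cauchy–Schwarz gives
$$\|L^{\le D}\|^2\le\sum_{l\le D/2}B_{2l}\,(D\,\Pi_{ii})^l.$$
Since $\operatorname{tr}\Pi\le D/2$, all but $d/\log d$ indices have $\Pi_{ii}\le D\log d/d$. For these indices, the sum is at most $\psi(x)^n\le\exp(C_\nu nx^k)$ with $x^2=D^2\log d/d\le1$. ∎

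### A.7 Proofs of Proposition 9 and Corollary 10

*Proposition 9.* Let $\delta>0$ be the Kolmogorov distance from $\nu$ to the family of centred Gaussians. Half-spaces have VC dimension $d+1$, so their empirical frequencies converge uniformly when $n/d\to\infty$. Accept the null if some centred Gaussian matches all these frequencies within $\delta/3$. Under $\mathbb Q$, the true law does so with probability $1-o(1)$. Under $\mathbb P$, the half-spaces normal to $u$ exclude every candidate with probability $1-o(1)$.

For the converse, apply Theorem 4 with block size and sample size both equal to $b=\lfloor d^{1-\varepsilon/2}\rfloor$. Condition (2) holds with exponent $\varepsilon/4$ by (1). Keeping only the first $n\le d^{1-\varepsilon}\le b^{1-\varepsilon/2}$ rows gives a reduction from the white model at a sample exponent below one. In that regime the likelihood ratio has bounded norm [1, Section 3.1], so strong distinguishability is impossible. ∎

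*Corollary 10.* Let $n=\lfloor n_*d^{-\varepsilon}\rfloor$. Take $2n$ samples from either white hypothesis and append $2n$ standard Gaussian rows. Since $4n\le n_*d^{-\varepsilon/2}$ and Theorem 4 holds for every $s$, the reduction in A.4.2 applies to this matrix with $\varepsilon/2$ in place of $\varepsilon$.

Label the two groups of rows as the two classes. Train on half of each class and evaluate on the rest. Under the null, the classes have the same law, and the measured accuracy is $1/2+o(1)$ in probability. Under the alternative, a successful learner reaches at least $1/2+\delta-o(1)$. Thresholding at $1/2+\delta/2$ contradicts Conjecture 5. ∎

### A.8 Limitations of the analysis

The reduction, the algorithms and the LDLR bound are unconditional. The hardness conclusions rely on Conjecture 5 or on lattice assumptions. As is customary for reductions between continuous models, we ignore rounding.

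The spike must be a principal component, and the eigenbasis must be unknown to the algorithm. Theorem 6 makes no claim for irregular indices, such as an isolated outlier eigenvalue. Its two bounds match in the exponent and leave subpolynomial factors undetermined.
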